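# SUPERLINEAR PATH FOLLOWING FOR STRICTLY FEASIBLE SEMIDEFINITE PROGRAMS WITHOUT STRICT COMPLEMENTARITY

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the semidefinite program of order $n$

$$Q:\quad \text{minimize}\ \ \langle Y_0,X\rangle\qquad \text{subject to}\ \ X\in X_0+L,\quad X\succeq0 .$$

It is what remains of a complementary convex program with semidefinite constraints once a vanishing variable is chosen in each pair. We assume that $Q$ and its dual are strictly feasible and that a point near the central path is given. Arithmetic is exact and of unit cost.

A path following method is proposed whose predictor is an approximate symmetry of the constraints, found by linear least squares. It converges superlinearly on every such program, without strict complementarity, nondegeneracy or uniqueness. Accuracy $\Delta$ is reached within $O(\sqrt n\log(1/\Delta))$ iterations, and also within $c(n)\log\log(1/\Delta)$ iterations, where $c(n)\le 2^{n^{O(1)}}$ is independent of the data. An iteration costs $n^{O(1)}\log\log(1/\Delta)$ operations.

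The iteration count also exceeds that of any method taking straight steps in a fixed wide neighborhood of the path by at most a factor polynomial in $n$ and $\log\log(1/\Delta)$. Consequently, for rational data, the optimal value can be compared exactly with a rational number in polynomially many operations whenever the margin of strict complementarity is at least inverse exponential in a polynomial of the input length.

## 1. Introduction

Ibaraki [10] considered convex programs restricted by conditions $x_px_q=0$, and solved them to the accuracy of a mesh of width $\Delta$. For linear constraints a suitable $\Delta$ gives an exact solution. For curved constraints he obtained only convergence as $\Delta\to0$, and remarked that a fine mesh slows the computation. We ask how the work for the curved constraints must grow as $\Delta$ decreases. Exact decisions may require a doubly exponentially small $\Delta$, so even growth like $\log(1/\Delta)$ is too fast for that purpose. The natural goal is $\log\log(1/\Delta)$.

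Let each convex constraint function be the largest eigenvalue of an affine matrix function, and fix a vanishing variable in each pair. The result has the form $Q$. Here $L$ is a subspace of the symmetric $n\times n$ matrices, and $\langle X,Y\rangle=\operatorname{tr}XY$. Put

$$U=X_0+L,\qquad V=Y_0+L^\perp .$$

A *feasible pair* consists of positive semidefinite $X\in U$ and $Y\in V$, and its *gap* is $\langle X,Y\rangle$. Throughout, **we assume that $U$ and $V$ contain positive definite matrices**. The compactness and C-interior hypotheses of [10, Theorem 6] imply this for an optimal choice of vanishing variables, after identically tight linear inequalities are written as equations.

The following facts are standard [9]. Optimal pairs exist, and they are the feasible pairs with $XY=0$. For each $\mu>0$ there is a unique feasible pair with

$$X(\mu)Y(\mu)=\mu I,$$

and it depends analytically on $\mu$. These pairs form the *central path*. An optimal pair is *strictly complementary* if $X+Y\succ0$. Unlike a linear program, $Q$ need not have such a pair.

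Superlinear convergence of interior point methods for $Q$ was proved under strict complementarity by Kojima, Shida and Shindoh [11], Luo, Sturm and Zhang [12], and Potra and Sheng [17]. For linear complementarity problems the assumption was removed in [14], [18], where only the fractional power $\sqrt\mu$ has to be handled. For $Q$, other powers occur. Basu and Mohammad-Nezhad [4] compute a reparametrization that makes the path analytic at its end, by a symbolic algorithm of exponential cost. To our knowledge, no path following method with polynomial work per iteration was known to converge superlinearly on all programs $Q$.

We give one method with the following properties.

(i) It keeps the classical iteration bound (Theorem 1).

(ii) It converges superlinearly on every $Q$ satisfying the standing assumption, and needs at most $c(n)\log\log(1/\Delta)$ iterations whatever the data (Theorem 2).

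(iii) Its iteration count is at most $n^{O(1)}\log\log(1/\Delta)$ times that of any method taking straight steps in a fixed wide neighborhood (Theorem 4). It can be exponentially smaller (Section 7).

For linear programs, a comparison like (iii), with no dependence on $\Delta$, is due to Allamigeon, Dadush, Loho, Natura and Végh [2]. We borrow their notion of a polarized arc. The idea that long steps are possible outside a few critical ranges of $\mu$ goes back to Vavasis and Ye [20]; see also [15]. Zhao [21] described the central path of a linear program by the motion of a scaled projection matrix, as we do in Section 5. Multiplicative updates in the cone occur in Permenter [16]. The new ingredient is the predictor of Section 3.

## 2. Proximity to the Central Path

Write $\|\cdot\|$ for the Frobenius norm, $\nu=\lceil\sqrt n\,\rceil$ and $t=\ln(1/\mu)$. For $W\succ0$, symmetric $Z$ and square $H$, let

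$$\|Z\|_W=\|W^{-1/2}ZW^{-1/2}\|,\qquad |H|_W=\|W^{-1/2}HW^{1/2}\| .$$

Distances in $\|\cdot\|_W$ are denoted by $\operatorname{dist}_W$. These norms define the Riemannian distance [7]

$$\delta(W,W')=\|\ln(W^{-1/2}W'W^{-1/2})\|,$$

which is invariant under congruence.

All our constructions are invariant under the substitution

$$X\to G^{-1}XG^{-T},\quad Y\to G^TYG/\mu_0,\quad H\to G^{-1}HG,\quad \mu\to\mu/\mu_0,$$

where $W$ and $L$ transform like $X$. To *normalize at $\mu_0$* is to take $GG^T=X(\mu_0)$, which turns that central pair into $(I,I)$. The orthogonal projection onto $L$ in the current coordinates is denoted by $\Pi$.

The next two lemmas are standard in substance.

**Lemma 1:** Let $\eta\le1/100$. If $\operatorname{dist}_W(W,U)\le\eta$ and $\operatorname{dist}_{W^{-1}}(W^{-1},V/\mu)\le\eta$, then $\delta(W,X(\mu))\le3\eta$.

**Proof:** Take $W=I$ and $\mu=1$. Choose $p\in L^\perp$ and $q\in L$, of norm at most $\eta$, with $I+p\in U$ and $I+q\in V$. Put $E=X(1)-I$ and $F=X(1)^{-1}-I$. If $x_i$ are the eigenvalues of $X(1)$, define $r\ge0$ by

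$$r^2=-\langle E,F\rangle=\sum_i(x_i^{1/2}-x_i^{-1/2})^2 .$$

Then $x_i^{\pm1/2}\le1+r$, so $\|E\|,\|F\|\le r(1+r)$. Since $\langle E-p,F-q\rangle=0$ and $\langle p,q\rangle=0$, we get $r^2\le2\eta r(1+r)$. Hence $r\le3\eta$. Finally, $|\ln x|\le|x^{1/2}-x^{-1/2}|$. QED.

The *Newton pair* of $(W,\mu)$ is the solution of the linear system

$$(1)\qquad X\in U,\qquad Y\in V,\qquad W^{-1}XW^{-1}+Y/\mu=2W^{-1}.$$

Taking $W=I$ shows that it exists and is unique.

**Lemma 2:** If $\delta(W,X(\mu))\le1/10$, the Newton pair is positive definite and satisfies $\delta(X,X(\mu))\le1/50$ and $\delta(Y,Y(\mu))\le1/50$.

**Proof:** Take $W=I$, $\mu=1$ and $X(1)=e^A$, where $\|A\|\le0.1$. By (1),

$$(e^A-X)+(e^{-A}-Y)=e^A+e^{-A}-2I .$$

The two terms on the left are orthogonal, and the right side has norm at most $0.011$. Thus $\|X-e^A\|_{e^A}$ and $\|Y-e^{-A}\|_{e^{-A}}$ are at most $0.011e^{0.1}<0.013$, which gives the assertion. QED.

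## 3. Approximate Symmetries

For a square matrix $H$, not necessarily symmetric, put

$$\rho Z=HZ+ZH^T,\qquad \rho^*Z=H^TZ+ZH .$$

Suppose that $\rho U\subset L$ and $(\rho^*-1)V\subset L^\perp$. Then the map

$$(X,Y)\mapsto(e^{-sH}Xe^{-sH^T},\ e^{-s}e^{sH^T}Ye^{sH})$$

preserves $U\times V$ and carries the central pair at $\mu$ to the one at $e^{-s}\mu$. We measure how far $H$ is from having this property.

Define the linear spaces

$$\hat U=\{(a,Z): Z\in aX_0+L\},\qquad \hat V_\mu=\{(a,Z): Z\in aY_0/\mu+L^\perp\},$$

with squared norms $a^2+\|Z\|_W^2$ and $a^2+\|Z\|_{W^{-1}}^2$ respectively. Let $(a_j,Z_j)$ and $(a_j',Z_j')$ be orthonormal bases of them. The *defect* $\sigma_W(H)$ at $\mu$ is given by

$$(2)\qquad \sigma_W(H)^2=\sum_j\operatorname{dist}_W(\rho Z_j,L)^2+\sum_j\operatorname{dist}_{W^{-1}}(\rho^*Z'_j-Z'_j,L^\perp)^2 .$$

Each sum is the squared Hilbert–Schmidt norm of a linear map into a quotient space, so it does not depend on the basis. Expression (2) is a convex quadratic function of $H$. Using arbitrary bases and their Gram matrices, its coefficients can be computed by $n^{O(1)}$ rational operations.

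If $K^{-1}W\preceq W'\preceq KW$, corresponding norms differ by a factor of at most $K$. Therefore

$$(3)\qquad \sigma_{W'}(H)\le K^2\sigma_W(H),\qquad |H|_{W'}\le K|H|_W .$$

We abbreviate $\sigma_{X(\mu)}(H)$ to $\sigma(H)$. After normalization at $\mu$, the element $(1,I)$ belongs to both spaces. Hence $\|H+H^T-\Pi I\|\le\sqrt{n+1}\,\sigma(H)$, and so

$$(4)\qquad \sigma(H)\le1/(2\nu)\quad\Longrightarrow\quad\|H+H^T\|\le2\nu .$$

**Lemma 3:** If $s\ge1$ and $\sigma(H)\le e^{-11\nu s}$ at $\mu$, then

$$\delta\big(e^{-sH}X(\mu)e^{-sH^T},\,X(e^{-s}\mu)\big)\le0.03 .$$

**Proof:** Normalize at $\mu$ and write $\sigma=\sigma(H)$. By (4),

$$|\langle Z,\rho Z\rangle|=|\operatorname{tr}(H+H^T)Z^2|\le2\nu\|Z\|^2 .$$

For $u\ge0$ put

$$X_u=e^{-u\rho}I=e^{-uH}e^{-uH^T},\qquad Y_u=e^{u(\rho^*-1)}I=e^{-u}X_u^{-1}.$$

Then $e^{-2\nu u}I\preceq X_u\preceq e^{2\nu u}I$, and both $\|X_u\|$ and $\|Y_u\|$ are at most $\nu e^{2\nu u}$.

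Let $p_u=(1-\Pi)(X_u-I)$. The element $(1,X_u-p_u)=(1,\Pi X_u+(1-\Pi)I)$ lies in $\hat U$ and has norm at most $2\nu e^{2\nu u}$. Moreover,

$$\dot p_u=-(1-\Pi)\rho p_u-(1-\Pi)\rho(X_u-p_u).$$

So $\|p_u\|$ grows at a rate of at most $2\nu\|p_u\|+2\nu\sigma e^{2\nu u}$. As $p_0=0$,

$$\operatorname{dist}_I(X_s,U)=\|p_s\|\le2\nu s\,\sigma e^{2\nu s}.$$

The same argument, applied to $\Pi(Y_u-I)$ and $\rho^*-1$, gives this bound for $\operatorname{dist}_I(Y_s,V)$.

Passing to the norms at $X_s$ and $X_s^{-1}$ costs a factor of at most $e^{2\nu s}$. Dividing $Y_s$ and $V$ by $e^{-s}$ costs $e^s$. Thus Lemma 1 applies to $(X_s,e^{-s})$ with

$$\eta=2\nu s\,\sigma e^{5\nu s}\le2\nu s\,e^{-6\nu s}<1/100 .$$

QED.

## 4. Statement of the Method and its Step Lengths

Let $0<\Delta\le e^{-2}$ and $T=\ln(1/\Delta)$. We are given $W$ with $\delta(W,X(1))\le1/50$. This is the usual starting condition, with the objective scaled so that the initial $\mu$ is 1.

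*Symmetry method:*

*Step 1:* Set $\mu=1$.

*Step 2:* For each $s=1,2,4,\ldots$ with $2^{-s}\ge\mu$, put $\omega_s=2^{-20\nu s}$ and find the minimizer $H_s$ of

$$(5)\qquad \sigma_W(H)^2+\omega_s^2|H|_W^2 .$$

Call $s$ *admissible* if the minimum is at most $9\nu^2\omega_s^2$.

*Step 3:* If no $s$ is admissible, divide $\mu$ by $1+1/(100\nu)$. Otherwise take the largest admissible $s$ and the least power of two $m\ge10^4\nu^2s^2$, and set

$$G=(I-sH_s/m)^m,\qquad W\leftarrow GWG^T,\qquad \mu\leftarrow(1-s/m)^m\mu .$$

*Step 4:* Compute the Newton pair $(X,Y)$ of $(W,\mu)$ and set $W\leftarrow X$. If $\mu\le\Delta$, terminate. Otherwise return to Step 2.

One pass through Steps 2–4 is an *iteration*.

**Theorem 1:** Each iteration ends with $\delta(W,X(\mu))\le1/50$ and with a feasible pair whose gap is between $n\mu/2$ and $2n\mu$. An iteration starting at $t$ uses $n^{O(1)}\log(t+2)$ rational operations and comparisons. There are $O(\sqrt n\,T)$ iterations.

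**Proof:** For the first assertion it suffices, by Lemma 2 and induction, to show that $\delta(W,X(\mu))\le0.1$ after Step 3.

If no $s$ is admissible, apply Lemma 1 to the old central matrix and the new $\mu$. The central matrix moves by at most $0.03$, so the required distance is at most $0.05$.

Otherwise normalize at the old $\mu$ and write $H=H_s$. Admissibility and (3) give $\sigma(H)\le4\nu\omega_s$ and $\|H\|\le4\nu$. Put $s'=-m\ln(1-s/m)$, so that $s\le s'\le s+s^2/m\le1.01s$. Then $4\nu\omega_s\le e^{-11\nu s'}$, and Lemma 3 applies with $s'$.

The series for the matrix logarithm gives $G=e^{-s'H}e^E$, where $E$ commutes with $H$ and

$$\|E\|\le s^2\|H\|^2/m+(s'-s)\|H\|\le0.002 .$$

The curve $e^{uE}e^{uE^T}$, $0\le u\le1$, has length $\|E+E^T\|\le0.004$. By congruence invariance and the triangle inequality,

$$\delta(GWG^T,X(e^{-s'}))\le\delta(W,I)+\delta(e^Ee^{E^T},I)+0.03<0.1 .$$

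Step 2 solves $O(\log(t+2))$ nonsingular linear systems in $n^2$ unknowns, and all powers are obtained by repeated squaring. This gives the cost. Every iteration increases $t$ by at least $1/(101\nu)$, which gives the last assertion. QED.

The sharper bounds all rest on the following count.

**Lemma 4:** Let $J$ be an interval, $B$ a finite set of reals, $p\ge1$ and $d_0\ge0$. Suppose that whenever $t\in J$ and $\operatorname{dist}(t,B)\ge d\ge d_0$, some $H$ with real eigenvalues has $\sigma(H)\le e^{-d/p}$ at $\mu=e^{-t}$. Put $d_1=\max(d_0,14\nu p)$.

(a) An iteration starting at $t\in J$ with $d=\operatorname{dist}(t,B\cup\{0\})\ge d_1$ increases $t$ by at least $d/(28\nu p)$.

(b) The number of iterations starting in $J$ is $O\big((|B|+1)\,n\,(d_0+p\log T)\big)$.

**Proof:** (a) Let $s$ be the largest power of two not exceeding $d/(14\nu p)$. Then $1\le s\le t$, so Step 2 examines $s$. The matrix $H$ of the hypothesis has $\sigma(H)\le e^{-14\nu s}\le\omega_s$.

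Normalize at $\mu$. Since the eigenvalues are real, $\operatorname{tr}H^2\ge0$, and (4) gives

$$2\|H\|^2\le2\|H\|^2+2\operatorname{tr}H^2=\|H+H^T\|^2\le4\nu^2 .$$

By (3), the value of (5) at $H$ is less than $9\nu^2\omega_s^2$. So $s$ is admissible, and $t$ increases by at least $s$.

(b) Near each point of $B\cup\{0\}$, at most $O(\nu d_1)$ iterations start with $d<d_1$. The other starting points have $1\le d\le T$. Those with $2^j\le d<2^{j+1}$ lie in at most $2(|B|+1)$ intervals of length $2^j$. By (a), each interval contains $O(\nu p)$ of them. Summing over $j$ completes the proof. QED.

## 5. Superlinear Convergence

Approximate symmetries exist along most of every central path. The reason is that a bounded algebraic function of $\mu$ is almost constant outside a few ranges of $t$.

**Lemma 5:** Let $f:(0,\infty)\to[-1,1]$ be analytic and satisfy $P(\mu,f(\mu))=0$, where $P\ne0$ is a polynomial of degree at most $D$. Put $g(t)=f(e^{-t})$. There is a set $B$ of at most $5D^2$ reals such that

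$$|g'(t)|\le Ce^{-d/D}\qquad\text{whenever }\operatorname{dist}(t,B)\ge d\ge8D,$$

where $C$ is an absolute constant.

**Proof:** By analyticity we may assume that $P(\zeta,y)$ is irreducible over the complex numbers. Its leading coefficient and discriminant in $y$ are nonzero polynomials in $\zeta$. So are $P(\zeta,2)$ and $P(\zeta,3)$, because $f$ is not the constant 2 or 3. Let $B$ consist of the numbers $-\ln|\zeta|$ for the nonzero roots $\zeta$ of these four polynomials.

On the strip $|\operatorname{Re}w-t|<d$, the function $g$ continues holomorphically and omits the values 2 and 3. Translation by $2\pi i$ permutes the at most $D$ branches. Hence $g$ has period $2\pi ir$ for some integer $1\le r\le D$.

We use Schottky's theorem [8]: a holomorphic function on a disc that omits 2 and 3, and has modulus at most 1 at the center, is bounded by an absolute constant $C_0$ on the concentric disc of half the radius. Apply it to discs of radius $2\pi D$ with real centers. By periodicity, $|g|\le C_0$ whenever $|\operatorname{Re}w-t|\le d'$, where $d'=d-2\pi D\ge D$.

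In the expansion $g(w)=\sum_kc_ke^{k(w-t)/r}$, Cauchy's estimates now give $|c_k|\le C_0e^{-|k|d'/r}$. Therefore

$$|g'(t)|\le C_0\sum_k|k|e^{-|k|d'/D}\le Ce^{-d/D}.$$

QED.

**Theorem 2:** There is $c(n)\le2^{n^{O(1)}}$ such that the following hold for every program $Q$ of order $n$ that is strictly feasible together with its dual.

(a) The method terminates within $c(n)\log\log(1/\Delta)$ iterations.

(b) If it is run without termination, its successive parameters satisfy $\mu_{k+1}\le\mu_k^{\,1+1/c(n)}$ for all sufficiently large $k$.

**Proof:** Let $X(\mu)=RR^T$ be the Cholesky factorization, and let $\Pi(\mu)$ be the orthogonal projection onto $L_\mu=R^{-1}LR^{-T}$. A dot denotes $\mu\,d/d\mu$. The matrix $H=R^{-1}\dot R$ is triangular, so its eigenvalues are real. We estimate its defect in the coordinates normalized by $R$.

Differentiating $RR^T\in U$ and $\mu R^{-T}R^{-1}\in V$ gives

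$$(6)\qquad \rho I\in L_\mu,\qquad(\rho^*-1)I\in L_\mu^\perp .$$

For fixed $A\in L$, the matrix $Z=R^{-1}AR^{-T}$ satisfies $\dot Z=-\rho Z$ and $\Pi Z=Z$. Hence

$$(1-\Pi)\rho\Pi=-\dot\Pi\Pi .$$

By (6), the two linear maps in (2) are

$$(a,Z)\mapsto(1-\Pi)\rho\Pi(Z-aI),\qquad(a,Z)\mapsto\Pi\rho^*(1-\Pi)(Z-aI).$$

The map $(a,Z)\mapsto Z-aI$ has operator norm at most $\sqrt{n+1}$. It follows that

$$(7)\qquad\sigma(H)\le2\nu\|\dot\Pi\| .$$

In a fixed orthonormal basis, each entry of $\Pi(\mu)$ is analytic and lies in $[-1,1]$. Its graph is the projection of a set defined by polynomially many equations and inequalities of bounded degree in polynomially many variables. By quantifier elimination [5, Chapter 14], the graph is described by polynomials whose number and degrees are at most $2^{n^{O(1)}}$, regardless of the real coefficients. As the graph has empty interior, the product of the nonzero ones vanishes on it.

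Thus Lemma 5 applies to each of the at most $n^4$ entries, with $D\le2^{n^{O(1)}}$ depending only on $n$. Let $B$ be the union of the resulting sets. By (7), Lemma 4 applies on the whole line with

$$|B|\le5n^4D^2,\qquad p=2D,\qquad d_0=O(D\log2n).$$

Lemma 4(b) proves (a). For large $t$ we have $\operatorname{dist}(t,B\cup\{0\})\ge t/2$, so by Lemma 4(a) an iteration increases $t$ by at least $t/(112\nu D)$. This proves (b). QED.

By Theorem 1, the gaps converge superlinearly with the same order.

## 6. Polynomial Iteration Bounds

Let $q$ be a positive integer and $K\ge1$. Call an interval of values of $\mu$ *$(q,K)$-monomial* if there are a nonsingular $G$ and exponents $\lambda_i\in\{0,1/q,2/q,\ldots,1\}$ such that, throughout the interval,

$$(8)\qquad K^{-1}M(\mu)\preceq X(\mu)\preceq KM(\mu),\qquad M(\mu)=G\operatorname{diag}(\mu^{\lambda_1},\ldots,\mu^{\lambda_n})G^T .$$

The method needs no knowledge of these quantities.

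**Theorem 3:** The number of iterations starting in a $(q,K)$-monomial interval is $O(q^2n^3\log(nKT))$.

**Proof:** Take $G=I$ and $H=\operatorname{diag}(\lambda_i/2)$. Use coordinates that are orthonormal for the norms at $W=M(\mu)$. In them, each of $\hat U$ and $\hat V_\mu$ has the form $e^{tA}S$, with a fixed subspace $S$ and a diagonal operator $A$. For $\hat U$ the operator is $(a,Z)\mapsto(0,\rho Z)$, and for $\hat V_\mu$ it is $(a,Z)\mapsto(0,Z-\rho^*Z)$. In both cases the eigenvalues of $2qA$ are integers between 0 and $2q$.

Let the columns of $F$ be a basis of $S$. The Cauchy–Binet formula gives

$$\phi(t)=\det(F^Te^{2tA}F)=\sum_{k=0}^{2q\dim S}w_ke^{kt/q},\qquad w_k\ge0 .$$

Let $\hat\Pi$ project orthogonally onto $e^{tA}S$. Differentiating the two expressions for $\phi$ yields

$$(9)\qquad4\|(1-\hat\Pi)A\hat\Pi\|^2=(\ln\phi)''=q^{-2}\operatorname{Var}(k),$$

where $k$ has probability $w_ke^{kt/q}/\phi(t)$.

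The function $\max_{w_k>0}(\ln w_k+kt/q)$ has at most $2q\dim S$ breakpoints. Let $B$ collect them for both spaces. The two dimensions add up to $n(n+1)/2+2$, so $|B|\le6qn^2$.

Suppose that $\operatorname{dist}(t,B)\ge d\ge2q$. For each space, a single index $k_0$ attains the maximum on $[t-d,t+d]$. The probability of $k$ is therefore at most $e^{-|k-k_0|d/q}$, and

$$\operatorname{Var}(k)\le2\sum_{j\ge1}j^2e^{-jd/q}\le6e^{-d/q}.$$

It remains to pass from (9) to (2). Suppose that $(0,\rho Z)-(a',Z')$ has norm $\epsilon$, with $(a',Z')\in\hat U$. Then $|a'|\le\epsilon$ and $Z'-a'X(\mu)\in L$. Since $\|X(\mu)\|_W\le K\sqrt n$, the Cauchy–Schwarz inequality gives

$$\operatorname{dist}_W(\rho Z,L)\le\epsilon\sqrt{1+K^2n}.$$

The element $(1,X(\mu)^{-1})\in\hat V_\mu$ gives the same estimate for the second sum in (2). Thus $\sigma_W(H)^2\le3(1+K^2n)e^{-d/q}$, and by (3),

$$\sigma(H)\le3K^3\nu\,e^{-d/(2q)}.$$

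Now apply Lemma 4(b) with $p=4q$ and $d_0=4q\ln(3K^3\nu)$. QED.

Two important situations fall under the case $q=1$. To treat them, let $(X,Y)$ be a feasible pair with gap at most $n\mu$. From $\langle X-X(\mu),Y-Y(\mu)\rangle=0$ we get $\langle X,Y(\mu)\rangle+\langle X(\mu),Y\rangle\le2n\mu$. Hence

$$(10)\qquad X\preceq2nX(\mu),\qquad Y\preceq2nY(\mu).$$

For $\kappa\ge1$, call $[\mu_1,\mu_0]$ *$\kappa$-polarized* if $X(\mu_1)+Y(\mu_1)\succeq I/\kappa$ after normalization at $\mu_0$.

**Lemma 6:** A $\kappa$-polarized interval is $(1,8n\kappa)$-monomial.

**Proof:** Normalize at $\mu_0$. The matrices $X(\mu_1)$ and $Y(\mu_1)$ commute, so we may take them diagonal, with entries $x_i$ and $y_i$. Then $\max(x_i,y_i)\ge1/(2\kappa)$. Define $M(\mu)$ by $G=I$, with $\lambda_i=0$ if $x_i\ge y_i$ and $\lambda_i=1$ otherwise.

For $\mu_1\le\mu\le1$, (10) gives $X(\mu)\succeq X(\mu_1)/(2n)$. It also gives $Y(\mu)\preceq2nI$, that is, $X(\mu)\succeq\mu I/(2n)$. Therefore

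$$X(\mu)\succeq\frac{X(\mu_1)+\mu I}{4n}\succeq\frac{M(\mu)}{8n\kappa}.$$

In the same way $Y(\mu)\succeq\mu M(\mu)^{-1}/(8n\kappa)$, which is the upper bound in (8). QED.

For $0<\theta\le1$, the *wide neighborhood* $\mathcal N(\theta)$ consists of the positive definite feasible pairs with $\lambda_{\min}(XY)\ge\theta\langle X,Y\rangle/n$. We say that $Q$ has *margin* $1/\kappa$ if some optimal pair satisfies $X+Y\succeq I/\kappa$ after normalization at $\mu=1$.

**Theorem 4:** (a) If a polygonal path of $N$ segments in $\mathcal N(\theta)$ leads from gap $n$ to gap $n\Delta$, the symmetry method terminates within $O(Nn^3\log(nT/\theta))$ iterations.

(b) If $Q$ has margin $1/\kappa$, it terminates within $O(n^3\log(n\kappa T))$ iterations.

**Proof:** (a) The gap is affine along each segment, because $L\perp L^\perp$. Consider a segment whose ends have gaps $n\mu_0>n\mu_1$. Normalize at $\mu_0$ and diagonalize as in Lemma 6.

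The point that gives weight $\tau\in[0,1]$ to the end with the larger gap has gap at least $n\tau$. By (10) it satisfies

$$X\preceq2n(\tau I+X(\mu_1)),\qquad Y\preceq2n(\tau I+Y(\mu_1)).$$

Membership in $\mathcal N(\theta)$ gives $X\succeq\theta\tau Y^{-1}$. Hence

$$4n^2(\tau+x_i)(\tau+y_i)\ge\theta\tau .$$

If $\max(x_i,y_i)\le1$, take this maximum as $\tau$. In either case $\max(x_i,y_i)\ge\theta/(16n^2)$, so the interval is $(16n^2/\theta)$-polarized. At most $N$ such intervals cover $[\Delta,1]$. Apply Lemma 6 and Theorem 3 to each.

(b) Applying (10) to the optimal pair shows that $[\Delta,1]$ is $2n\kappa$-polarized. Apply the same two results. QED.

The bound in (b) involves no condition number of the linear constraints. It allows both optimal sets to have any dimension.

## 7. Example

Consider the program of order 3

$$\text{minimize}\ \ X_{33}\qquad\text{subject to}\ \ X_{11}=1,\quad X_{12}=X_{23}=0,\quad X_{22}=X_{13},\quad X\succeq0 .$$

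With $b=\sqrt{\mu/2}$, its central path is

$$X(\mu)=\begin{pmatrix}1&0&b\\0&b&0\\b&0&3\mu/2\end{pmatrix},\qquad Y(\mu)=\begin{pmatrix}3\mu/2&0&-b\\0&2b&0\\-b&0&1\end{pmatrix}.$$

Both middle entries tend to zero, and by (10) no optimal pair is strictly complementary.

After normalization at $\mu_0$, both middle entries at $\mu_1$ equal $\sqrt{\mu_1/\mu_0}$. The proof of Theorem 4(a) therefore shows that a segment in $\mathcal N(\theta)$ has $\mu_1/\mu_0\ge(\theta/288)^2$. Any method taking straight steps in that neighborhood needs at least $T/(2\ln(288/\theta))$ steps.

On the other hand, $H=\operatorname{diag}(0,1/4,1/2)$ satisfies $\rho U\subset L$ and $(\rho^*-1)V\subset L^\perp$, so its defect is zero. Every $s$ examined in Step 2 is admissible. Once $\mu_k\le1/2$ we have $\mu_{k+1}\le\mu_k^{1.7}$, and the symmetry method needs only $O(\log T)$ iterations.

## 8. Relation between Approximate Solutions and the Exact Optimal Value

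For linear constraints, [10] obtains an exact answer by taking a suitable small $\Delta$. The corresponding $\Delta$ for $Q$ is doubly exponentially small, but Theorem 4 can make it affordable.

Recall that PosSLP is the problem of deciding whether an integer, computed from 1 by a given sequence of additions, subtractions and multiplications, is positive. Decisions on rational input made in polynomial time with unit-cost rational arithmetic and comparisons belong to $\mathrm P^{\mathrm{PosSLP}}$ [3].

**Theorem 5:** Let the data of $Q$, the starting matrix $W$ and a number $\zeta$ be rational, of total length $\ell$. Suppose that $Q$ has margin $1/\kappa$. Then whether its optimal value $v$ is at most $\zeta$ can be decided in $(\ell+\log\kappa)^{O(1)}$ rational operations and comparisons, without knowing $\kappa$. Under the promise that $\log\kappa$ is bounded by a fixed polynomial in $\ell$, the problem is in $\mathrm P^{\mathrm{PosSLP}}$.

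**Proof:** Suppose that $v\ne\zeta$, and consider the triples $(R,R',w)$ with

$$RR^T\in U,\quad R'R'^T\in V,\quad\langle RR^T,R'R'^T\rangle=0,\quad w(\langle Y_0,RR^T\rangle-\zeta)=1 .$$

This set is nonempty, and $w=1/(v-\zeta)$ on it. It is bounded by (10).

A bounded real set defined by integer equations of fixed degree and total length $\ell^{O(1)}$ lies in the ball of radius $2^{2^{\ell^{O(1)}}}$ about the origin [6]. So there is a fixed polynomial $\pi$ such that either $v=\zeta$ or $|v-\zeta|\ge\gamma$, where $\gamma=2^{-2^{\pi(\ell)}}$.

Compute $\gamma$ by repeated squaring, and run the method with $\Delta=\gamma/(8n)$. By weak duality the final pair satisfies

$$v\le\langle Y_0,X\rangle\le v+2n\Delta<v+\gamma .$$

Hence $v\le\zeta$ exactly when $\langle Y_0,X\rangle<\zeta+\gamma$. Since $\log T=\ell^{O(1)}$, Theorems 1 and 4(b) give the stated cost. QED.

## 9. Discussion

Some dependence on $\Delta$ is unavoidable. From fixed rational data, $k$ rational operations produce numbers of height at most $2^{2^{O(k)}}$. Approximating an optimal value $\sqrt2$ within $\Delta$ therefore needs $\Omega(\log\log(1/\Delta))$ operations. For fixed $n$, our method uses at most a constant times the square of this amount, uniformly in the data.

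The results have three limitations. First, the counts refer to exact arithmetic, and we make no claim about bit complexity or rounding errors. Second, the choice of a vanishing variable in each pair of a complementary convex program remains a combinatorial problem, which we have not addressed.

Third, we do not obtain a bound polynomial in $n$ and $\log\log(1/\Delta)$ for all programs. Our $c(n)$ is exponential, and central paths can turn exponentially often even in linear programming [1]. Tarasov and Vyalyi [19] reduced PosSLP to exact semidefinite feasibility and asked whether the latter lies in $\mathrm{NP}^{\mathrm{PosSLP}}$. The general problem is now known to lie in the counting hierarchy [13]. Theorem 5 gives a deterministic bound under its hypotheses, but does not settle their question.
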